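# Interpolating Neural Networks of Fixed Width Eventually Overfit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization guarantees for smooth shallow classifiers on NTK-separable data require a width $m$ that grows with the number $T$ of gradient steps. Linear logistic regression needs no such restriction, since it never overfits separable data. We ask what a network of fixed width does after its guarantee expires, and show that it can lose everything it has learned. For every non-affine smooth Lipschitz activation, we give a noiseless distribution and an initialization with constant NTK margin on which gradient descent with $n$ samples reaches test error $\tilde O(1/n)$ and keeps it until iteration $e^{c\sqrt m}$. Yet at all but $e^{K\sqrt m}$ iterations, the training error is zero and the test error is at least 99%. Hence the width needed to generalize up to time $T$ grows as $\log^2T$, and only affine activations admit a width independent of $T$. For softplus, tanh and GELU, the same collapse occurs from standard Gaussian initialization. In contrast, softplus networks of polylogarithmic width never overfit data that have a linear margin.

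## 1 Introduction

Gradient descent (GD) on the logistic loss has no natural stopping time when the data are separable. For linear models this is harmless: Shamir (2021) proved that the test error stays small however long training continues. Taheri and Thrampoulidis (2024) showed that smooth two-layer networks behave much like linear models on data that the neural tangent kernel (NTK) separates with margin $\gamma$. Their test-loss bound is $\tilde O(\frac1{\gamma^2T}+\frac1{\gamma^2n})$, but it requires width $m=\Omega(\gamma^{-4}\log^4T)$. For a given network, the guarantee therefore expires. By then the network fits the training set, and its training loss can only decrease. Can it still start to overfit?

We prove that it can, and determine when. Generalization lasts for $\exp(\Omega(\gamma^2\sqrt m))$ iterations on every NTK-separable distribution (Theorem 2). For every non-affine activation, there is an instance on which it lasts only $\exp(O(\sqrt m))$ iterations, and every other iterate misclassifies *all* inputs absent from the training set (Theorem 3). The usual smooth activations fail in this way from Gaussian initialization (Theorem 4), and normalized steps can make the failure occur in polynomial time (Corollary 4.1). The cause is the nonlinear nature of the margin: under a linear margin, softplus networks generalize forever (Theorem 6).

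The collapse takes place far from initialization, where neither linearization nor local quasi-convexity describes the trajectory. We avoid tracking it. The descent lemma alone forces almost every iterate into one of two states, and we construct data on which both states generalize badly.

### Notation

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for Euclidean and operator norms. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ hides logarithmic factors. Gradients are taken in the weights. Throughout, $n\ge2$ and $\delta\in(0,1/2]$.

## 2 Problem Setup

We use the model of Taheri and Thrampoulidis (2024). Given i.i.d. samples $(x_i,y_i)\sim\mathcal D$ with $y_i\in\{\pm1\}$, let

$$\Phi(w,x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\sigma(\langle w^j,x\rangle),\qquad \widehat F(w)=\frac1n\sum_{i=1}^n f\big(y_i\Phi(w,x_i)\big),$$

where $f(u)=\log(1+e^{-u})$. The signs $a_j\in\{\pm1\}$ are fixed and sum to zero. The test error is $\mathrm{err}(w)=\Pr_{\mathcal D}[y\Phi(w,x)\le0]$. The test loss is at least $\mathrm{err}(w)\log2$.

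**Assumption 1 (Bounded features, smooth activation).** Almost surely $\|x\|\le R$. The activation is $C^2$, with $|\sigma'|\le\ell$ and $|\sigma''|\le L$.

**Assumption 2 (Separability by NTK).** There is a unit vector $w^\star$ such that, for all $i\in[n]$,

$$y_i\langle\nabla\Phi(w_0,x_i),w^\star\rangle\ge\gamma\qquad\text{and}\qquad|\Phi(w_0,x_i)|\le C.$$

Put $\kappa=LR^2/\sqrt m$ and $L_{\widehat F}=\ell^2R^2+\kappa$. GD iterates $w_{t+1}=w_t-\eta\nabla\widehat F(w_t)$ with $0<\eta\le1/L_{\widehat F}$. Under Assumption 1 we have $\|\nabla\Phi\|\le\ell R$, $\|\nabla^2\Phi\|\le\kappa$, and

$$\widehat F(w_{t+1})\le\widehat F(w_t)-\tfrac\eta2\|\nabla\widehat F(w_t)\|^2\tag{1}$$

(Taheri and Thrampoulidis, 2024, Appendices A and D). We measure progress by the nondecreasing sequence $M_t=\log(1/\widehat F(w_t))$.

## 3 Main Results

### 3.1 Key property

Suppose a training input lies outside the span of the other distinct inputs. Then GD must eventually give it a large margin or make every neuron insensitive to it.

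**Lemma 1 (Escape or saturate).** Let Assumption 1 hold. Suppose $x$ occurs in the training set, always with label $y$, and some $v$ satisfies $\langle v,x\rangle=1$ and $\langle v,x_i\rangle=0$ whenever $x_i\ne x$. Then

$$\|\nabla\widehat F(w)\|\ge\frac{|f'(y\Phi(w,x))|\,\max_j|\sigma'(\langle w^j,x\rangle)|}{n\sqrt m\,\|v\|}.\tag{2}$$

Consequently, for any $H\ge0$ and $\tau>0$, all but at most $8n^2m\|v\|^2\widehat F(w_0)e^{2H}/(\eta\tau^2)$ iterates satisfy

$$y\Phi(w_t,x)>H\quad\text{(escape)}\qquad\text{or}\qquad\max_j|\sigma'(\langle w_t^j,x\rangle)|<\tau\quad\text{(saturation)}.$$

### 3.2 Generalization before the horizon

Define

$$B=C+2+\log n,\qquad M_-=8B,\qquad M_+=\frac{\gamma^2\sqrt m}{1024LR^2},$$

with $M_+=\infty$ if $L=0$. Let $T_-=65e^{M_-}/(\eta\gamma^2)$ and $T_+=e^{M_+}/4$.

**Theorem 2 (Generalization up to the horizon).** Let Assumption 1 hold, and fix $w_0,\gamma,C$ with $M_-\le M_+$. With probability at least $1-\delta$, if the training set satisfies Assumption 2, then every iterate with $M_-\le M_t\le M_+$ satisfies

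$$\mathrm{err}(w_t)\lesssim\frac{\ell^2R^2\log^3n}{\gamma^2n}+\frac{\log(1/\delta)}n+\Pr_{\mathcal D}\big[|\Phi(w_0,x)|>C\big].$$

This includes every $t\in[T_-,T_+]$.

Thus a width of order $\gamma^{-4}(B+\log T)^2$ suffices up to time $T$. The proof combines standard perceptron and margin arguments. Our main contribution is the converse.

### 3.3 Overfitting after the horizon

Let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+1}$. For $q\in(0,1)$, $s\in(0,1/2]$ and $r\in\{1,\sqrt{1-s^2}\}$, define the *rare-feature distribution*

$$(x,y)=\begin{cases}(e_0,\,+1)&\text{with probability }q,\\ (x^{(k)},\,-1),\quad x^{(k)}:=re_0+se_k,&\text{with probability }(1-q)/d\text{ for each }k\in[d].\end{cases}$$

The label records whether a rare feature is present. If $r=1$, the coordinate $e_0$ acts as a trainable bias. If $r=\sqrt{1-s^2}$, all inputs have unit norm. We take $R=\sqrt{r^2+s^2}$.

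Call $x^{(k)}$ *unseen* if it is not in the training set. Unseen inputs have total probability at least $1-q-n/d$.

**Theorem 3 (Overfitting for every non-affine activation).** Let $\sigma$ satisfy Assumption 1 and not be affine. There are $s,\gamma,K>0$, depending only on the activation, such that the following holds for $r=1$, every $d$, and every $m\ge K\log^2n$ divisible by four. There is a sample-independent initialization with $\Phi(w_0,\cdot)\equiv0$ for which:

1. Every training set satisfies Assumption 2 with margin $\gamma$ and $C=0$, and $M_-\le M_+$.
2. If the training set contains $e_0$, then all but at most $e^{K\sqrt m}/\eta$ of the iterates $w_0,w_1,\dots$ have zero training error and misclassify every unseen input.

Combining the two theorems gives the lifetime of generalization.

**Corollary 3.1 (Lifetime).** In Theorem 3, take $d\ge n/q$. With probability at least $1-\delta-(1-q)^n$,

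$$\mathrm{err}(w_t)=\tilde O(1/n)\quad\text{for }\ \mathrm{poly}(n)/\eta\le t\le e^{c\sqrt m},$$

$$\mathrm{err}(w_t)\ge1-2q\quad\text{for all but }e^{K\sqrt m}/\eta\text{ values of }t,$$

where $c>0$ depends only on the activation. In particular, the second bound holds for all sufficiently large $t$.

For affine activations $T_+=\infty$. They are therefore the only activations for which Assumption 2 rules out overfitting at all times. For any other, a guarantee covering the iterations in $[T/2,T]$ needs $m=\Omega(\log^2(\eta T))$. At width $m=\Theta(\log^2n)$, the number of generalizing iterates is only polynomial in $n$.

**Remark 1 (Dependence on the margin).** The exponent $\gamma^2\sqrt m$ is also optimal over this class of activations. In Theorem 3, replace $\sigma(u)$ by $\epsilon^2\sigma(u/\epsilon)$ and $w_0$ by $\epsilon w_0$, where $\epsilon\le1$. The bounds $\ell$ and $L$ remain valid, and the margin becomes $\epsilon\gamma$. The construction consists of four equal groups of identical neurons. Its predictions therefore coincide with those of the original network of width $\epsilon^4m$ and step $\epsilon^2\eta$. Whenever that width is admissible, at most $e^{K\epsilon^2\sqrt m}/(\epsilon^2\eta)$ iterates generalize.

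The initialization in Theorem 3 is specially chosen. For the usual activations, this is unnecessary.

**Assumption 3 (Simple shape).** The activation is not affine. As $u\to\pm\infty$, $\sigma'(u)$ tends to a limit $c_\pm$ and $\sigma(u)-c_\pm u$ converges. Moreover, $\sigma'$ has at most two zeros on $[-\infty,\infty]$.

For softplus the only zero is $-\infty$. For tanh and the sigmoid the zeros are $\pm\infty$. GELU and SiLU have one zero at $-\infty$ and one finite zero.

**Theorem 4 (Overfitting from Gaussian initialization).** Let $\sigma$ satisfy Assumptions 1 and 3, and let $w_0\sim N(0,I)$. For either choice of $r$, there are $s,\gamma,K>0$, depending only on the activation, with the following property. If $m\ge K(\log^2n+\log(d/\delta))$, then with probability at least $1-\delta$ over $w_0$:

1. The whole support of the rare-feature distribution satisfies Assumption 2 with margin $\gamma$ and $C=2\ell\sqrt{\log(8d/\delta)}$, and $M_-+1\le M_+$.
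2. For every training set containing $e_0$, all but at most $e^{K\sqrt m}/\eta$ iterates have zero training error and satisfy

$$\mathrm{err}(w_t)\ge1-q-(n+K)/d.$$

The exponential delay comes from the vanishing gradients of the logistic loss. Normalized GD removes it.

**Corollary 4.1 (Overfitting in polynomial time).** In Theorem 4, let $\sigma$ be softplus and use the step sizes $\eta/\widehat F(w_t)$. Some iterate has $M_-\le M_t\le M_+$, and the error bound of Theorem 2 applies to it. However, if the training set contains $e_0$, every iterate with $t\ge Kn^3m^{3/2}/\eta$ misclassifies every unseen input.

## 4 On the Role of the Data

### Example: Two balls

Loss of generalization does not depend on atoms or on untrained coordinates.

**Proposition 5 (Data with a density).** Let $\sigma$ be tanh or softplus. Let $X$ be a bounded random vector with a density, in dimension at least $n$. Let $(x,y)$ equal $(X,+1)$ or $(X/2,-1)$ with equal probability. Almost surely, for every width, initialization, constant step size and $\epsilon>0$,

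$$\liminf_{t\to\infty}\ \Pr_{\mathcal D}[y\Phi(w_t,x)\le\epsilon]\ge\tfrac12.$$

In particular, the limit inferior of the test loss is at least $\frac12\log2$.

Suppose $X$ is uniform on a ball of small constant radius around $e_0$. The classes are then two well-separated balls with constant NTK margin at Gaussian initialization (Appendix C.1), so a wide network learns them first.

### Example: Linearly separable data

Taheri and Thrampoulidis (2024, Remark 1) also treat data with a linear margin, again at width $\Omega(\log^4T)$. For softplus, the dependence on $T$ can be removed.

**Theorem 6 (No overfitting under a linear margin).** Let $\sigma$ be softplus, $R=1$ and $w_0\sim N(0,I)$. Suppose $y\langle v^\star,x\rangle\ge\gamma$ almost surely for a unit vector $v^\star$. Let $m\ge K\gamma^{-4}\log^2(n/\delta)$, where $K$ is a large absolute constant. With probability at least $1-8\delta$, simultaneously for all $t\ge\mathrm{poly}(n/\delta)/(\eta\gamma^2)$,

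$$\mathrm{err}(w_t)\lesssim\frac{\log^6(mn/\delta)}{\gamma^4n}.$$

## 5 Proof Sketches

### 5.1 Overfitting

Weights on unseen features never move. Early in training, the network uses their initial values to detect that a rare feature is present. This changes the output by at most $O(\sqrt m)$. If the margin at $e_0$ escapes beyond that level, all unseen inputs receive the label of $e_0$.

Escape need not occur, for instance when $\sigma$ is bounded. Lemma 1 then forces saturation. In Theorem 3, a feature of size $s$ changes the output of a saturated network by only $O(s^2\sqrt m)$. Meanwhile, the early phase gives $e_0$ a margin of order $s\sqrt m$, and descent preserves it. For small $s$, unseen inputs again receive the label of $e_0$.

Under Gaussian initialization, we use Assumption 3 instead. Saturated neurons sit near at most two locations. The mean output on an unseen input is then close to a positive multiple of the output at $e_0$.

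### 5.2 Linear margins

For homogeneous models, Euler's identity makes the normalized margin monotone. Around $w_0$, a softplus network violates this identity by up to order $\sqrt m$, which exceeds the margin guaranteed by the early phase. We move the center of homogeneity along the linear separator. This reduces the relevant one-sided error to at most 1, uniformly over all weights.

## 6 Prior Works

**Linear models.** Shamir (2021) and Schliserman and Koren (2022) analyze generalization of GD on linearly separable data. Theorem 3 shows that Shamir's uniformity in time does not extend to NTK margins for any non-affine activation in our class.

**NTK-separable data.** The separability condition goes back to Nitanda et al. (2019) and Ji and Telgarsky (2020). Fast rates at polylogarithmic width were obtained by Taheri and Thrampoulidis (2024), and for deep networks by Taheri et al. (2024) and Li et al. (2025). These results fix a horizon or target accuracy in advance. To our knowledge, it was not known whether the test error can deteriorate afterwards.

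**Margin monotonicity.** Theorem 6 builds on the argument of Lyu and Li (2020). Telgarsky (2023) used margin monotonicity to obtain lasting guarantees for gradient flow on ReLU networks, with both layers trained and a smaller initialization. Cai et al. (2024) extended it to nearly homogeneous networks whose loss is below a threshold. On linearly separable data, they show that the threshold is reached when $\sigma'$ is bounded away from zero. Our shifted Euler inequality handles softplus, which lacks this property.

**Late-phase transitions.** Moroshko et al. (2020) showed that diagonal linear networks leave the kernel regime at a loss exponentially small in the squared initialization scale. Here $\sqrt m$ plays that role. The closest phenomenon is the "misgrokking" of Lyu et al. (2024), in which weight decay moves a diagonal linear network from a good kernel predictor to a worse one. Late loss of generalization was also observed empirically by Prakash and Martin (2025), and derived through dynamical mean-field theory for noisy regression by Montanari and Urbani (2025). Our results concern unregularized GD with noiseless labels at finite width, and give matching bounds on the time scale.

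**Stationary points.** Using linear separability or independence of the inputs to constrain stationary points is classical; see Gori and Tesi (1992). Lemma 1 and Proposition 5 apply this idea along the trajectory.

## 7 Conclusions

The growth of the width with the training horizon is necessary. An NTK margin protects a network for $\exp(\Theta(\sqrt m))$ iterations in the worst case, whereas a linear margin protects a softplus network forever. Our negative examples have dimension at least of order $n$, and either their input norms vary or the network has no bias. It remains open whether the collapse can occur when $n\gg d$, or with unit-norm inputs and a bias together.

## A Analysis Before the Horizon

### A.1 Preliminaries

Write $u_i(w)=y_i\Phi(w,x_i)$, $\Delta_t=w_t-w_0$ and $\widehat F'=\frac1n\sum_i|f'(u_i)|$. Since $|f'|=1-e^{-f}$ and $z\mapsto1-e^{-z}$ is subadditive,

$$\min\{1,\widehat F\}\ge\widehat F'\ge\frac{1-e^{-n\widehat F}}n\ge\frac12\min\Big\{\widehat F,\frac1n\Big\}.\tag{3}$$

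If $M_t\ge\log n$, then $f(u_i)\le ne^{-M_t}\le1$, so $e^{-u_i}=e^{f(u_i)}-1\le2ne^{-M_t}$. That is,

$$u_i(w_t)\ge M_t-\log(2n)\quad\text{for all }i.\tag{4}$$

Since $\|\nabla\widehat F\|\le\ell R\widehat F'$, the function $\log\widehat F$ is $\ell R$-Lipschitz. Under Assumption 2 we also have $e^{-C}/2\le\widehat F(w_0)\le C+1$. Hence

$$M_{t+1}-M_t\le\min\{1,e^{-M_t}\},\qquad e^{M_t}\le2e^C+2t.\tag{5}$$

In the other direction, (1) gives

$$M_{t+1}-M_t\ge\frac{\eta\|\nabla\widehat F(w_t)\|^2}{2\widehat F(w_t)},\qquad e^{M_{t+1}}-e^{M_t}\ge\frac{\eta\|\nabla\widehat F(w_t)\|^2}{2\widehat F(w_t)^2}.\tag{6}$$

Finally, $f''\le|f'|\le f$ implies $\nabla^2\log\widehat F\preceq\nabla^2\widehat F/\widehat F\preceq L_{\widehat F}I$. A gradient step of any size $\eta_t$ therefore satisfies

$$M_{t+1}-M_t\ge\eta_t\|\nabla\widehat F(w_t)\|^2\Big(\frac1{\widehat F(w_t)}-\frac{\eta_tL_{\widehat F}}2\Big).\tag{7}$$

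The next statement is Theorem 1 of Srebro et al. (2010), applied at zero empirical loss to a fixed smooth ramp function.

**Lemma A.1 (Margin bound).** Let $\mathcal R_n(\mathcal H)$ be the worst-case Rademacher complexity of a class $\mathcal H$ on $n$ points. With probability at least $1-\delta$, every $h\in\mathcal H$ with $\min_iy_ih(x_i)\ge3/4$ satisfies

$$\Pr_{\mathcal D}[yh(x)\le1/4]\lesssim\mathcal R_n(\mathcal H)^2\log^3n+\frac{\log(1/\delta)}n.$$

**Lemma A.2 (Early phase).** Let Assumptions 1 and 2 hold, with $M_-\le M_+$.

(i) If $M_t\le M_+$, then $\|\Delta_t\|\le\frac8\gamma(\max\{M_t,0\}+B)$ and $\|\nabla\widehat F(w_t)\|\ge\frac\gamma2\widehat F'(w_t)$.

(ii) For $M\in[M_-,M_+]$, at most $65e^M/(\eta\gamma^2)$ iterates have $M_t\le M$.

(iii) Let $D\ge32B/\gamma$. Suppose $\|\nabla\widehat F(w_t)\|\ge\gamma\widehat F'(w_t)$ whenever $\|\Delta_t\|\le D$. Then every iterate with $M_t\le\gamma D/8$ has $\|\Delta_t\|\le D$, and there are at most $65e^{\gamma D/8}/(\eta\gamma^2)$ such iterates.

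*Proof.* (i) Let $D_t$ denote the claimed distance bound. It is nondecreasing in $t$, and $\kappa D_t\le\gamma/4$. Whenever $\|\Delta_t\|\le D_t$, we thus have $\langle\nabla u_i(w_t),w^\star\rangle\ge\gamma/2$, which gives the gradient bound.

Assume the distance bound for all $t'<t$, and put $A=\sum_{t'<t}\eta\widehat F'(w_{t'})$. Taking inner products with $w^\star$ gives $\|\Delta_t\|\ge\gamma A/2$.

Fix $t'<t$ and let $p_i=|f'(u_i(w_{t'}))|$. Then $u_i(w_{t'})\le\log(1/p_i)$, so Taylor's theorem gives

$$\langle\nabla u_i(w_{t'}),\Delta_{t'}\rangle\le\log(1/p_i)+C+\kappa D_t^2/2.$$

By Jensen's inequality, $\frac1n\sum_ip_i\log(1/p_i)\le\widehat F'\log(1/\widehat F')$. Also $\eta^2\|\nabla\widehat F\|^2\le\eta\widehat F'$. Together with (3), these yield

$$\|\Delta_{t'+1}\|^2-\|\Delta_{t'}\|^2\le2\eta\widehat F'(w_{t'})\Big(\max\{M_t,0\}+B+\frac{\kappa D_t^2}2\Big)\le\eta\widehat F'(w_{t'})\frac{\gamma D_t}2.$$

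Summing gives $\|\Delta_t\|^2\le\gamma AD_t/2\le\|\Delta_t\|D_t$, which completes the induction.

(ii) By (i), (1) and (3), each iterate with $M_t<\log n$ lowers the loss by at least $\eta\gamma^2/(32n^2)$. There are at most $32n^2(C+1)/(\eta\gamma^2)\le32e^{2B}/(\eta\gamma^2)$ of them. By (6), each iterate with $\log n\le M_t\le M$ raises $e^{M_t}$ by at least $\eta\gamma^2/32$. There are at most $1+32e^M/(\eta\gamma^2)$ of those. Add the counts and use $\eta\gamma^2\le1$.

(iii) Let $t_0$ be the first time with $M_t\ge\log n$. By (5), $M_{t_0}\le B$, so (i) gives $\|\Delta_t\|\le D/2$ for $t\le t_0$.

For $t\ge t_0$ with $\|\Delta_t\|\le D$, we have $\|\nabla\widehat F\|\ge\gamma\widehat F/2$. Then (6) gives $\|w_{t+1}-w_t\|\le\frac4\gamma(M_{t+1}-M_t)$. By induction, $\|\Delta_t\|\le D/2+4M_t/\gamma\le D$ as long as $M_t\le\gamma D/8$. The count follows as in (ii). ∎

### A.2 Proof of Theorem 2

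Suppose $M_-\le M_t\le M_+$. By Lemma A.2(i), $\|\Delta_t\|\le16M_t/\gamma$, so the linearization error is at most $\kappa\|\Delta_t\|^2/2\le M_t/8$. Define

$$h(x)=\langle\nabla\Phi(w_0,x),\Delta_t/M_t\rangle.$$

By (4) and $C+\log(2n)\le M_t/8$, every training point has $y_ih(x_i)\ge3/4$. A test point with $|\Phi(w_0,x)|\le C$ and $y\Phi(w_t,x)\le0$ has $yh(x)\le1/4$.

The function $h$ lies in the class $\{\langle\nabla\Phi(w_0,\cdot),v\rangle:\|v\|\le16/\gamma\}$, whose Rademacher complexity is at most $16\ell R/(\gamma\sqrt n)$. Lemma A.1 gives the error bound. The range $[T_-,T_+]$ follows from Lemma A.2(ii) and (5). ∎

## B Overfitting Analysis

### B.1 Proof of Lemma 1

If $x$ occurs $n_x\ge1$ times, then

$$|\langle\nabla_{w^j}\widehat F(w),v\rangle|=\frac{n_x}{n\sqrt m}\,|f'(y\Phi(w,x))|\,|\sigma'(\langle w^j,x\rangle)|,$$

which gives (2). At an iterate satisfying neither alternative, $|f'|\ge e^{-H}/2$, so $\|\nabla\widehat F\|^2\ge e^{-2H}\tau^2/(4n^2m\|v\|^2)$. The count follows because (1) gives $\sum_t\|\nabla\widehat F(w_t)\|^2\le2\widehat F(w_0)/\eta$. ∎

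For the rare-feature distribution, the lemma applies to every training input with $\|v\|^2\le2n/s^2$. For $x^{(k)}$ take $v=e_k/s$, and for $e_0$ take $v=e_0-\frac rs\sum_{k\text{ seen}}e_k$.

Below we write $\theta_j=\langle w^j,e_0\rangle$ and $\xi_{jk}=\langle w^j,e_k\rangle$. If $x^{(k)}$ is unseen, GD never changes $\xi_{jk}$.

### B.2 Proof of Theorem 3

**Initialization.** There is $\alpha$ with $\sigma'(\alpha)\sigma''(\alpha)\ne0$. Otherwise $(\sigma')^2$, and hence $\sigma'$, would be constant. Choose $b>0$ and $\rho\in(0,1/2]$ such that $|\sigma'|,|\sigma''|\ge b$ on $I=[\alpha-3\rho,\alpha+3\rho]$. Set

$$s=\min\Big\{\rho,\frac{b\rho}{200L}\Big\},\qquad\gamma=\frac{bs}6,\qquad\tau=\frac{b\rho}{400}.$$

Choose signs $\chi_j$ so that each value of $(a_j,\chi_j)$ occurs $m/4$ times. Initialize $\theta_j=\alpha$ and $\xi_{jk}=\chi_j$ for all $k$. Then $\Phi(w_0,\cdot)\equiv0$.

**A gradient bound on a large ball.** GD keeps the neurons in each of the four groups equal. Hence, if $\|\Delta_t\|\le D:=\rho\sqrt m/2$, every neuron is within $\rho$ of its initial value. In that case all preactivations lie in $I$, and $\chi_j\xi_{jk}\ge1/2$.

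Let $p_0$ and $p_k$ be the contributions of $e_0$ and $x^{(k)}$ to $\widehat F'$, and let $P=\sum_{k\ge1}p_k$. Then

$$-a_j\sqrt m\,\frac{\partial\widehat F}{\partial\theta_j}=(p_0-P)\sigma'(\theta_j)-\sum_{k\ge1}p_k\big[\sigma'(\theta_j+s\xi_{jk})-\sigma'(\theta_j)\big].$$

The first term has magnitude at least $b|p_0-P|$, and its sign does not depend on $j$. The sum has magnitude at least $bsP/2$, and its sign flips with $\chi_j$. So for half of the neurons there is no cancellation, and

$$\|\nabla\widehat F\|\ge\frac b{\sqrt2}\Big(|p_0-P|+\frac{sP}2\Big)\ge\gamma(p_0+P)=\gamma\widehat F'.\tag{8}$$

At $w_0$, this computation is valid for arbitrary nonnegative weights $p_0,\dots,p_d$. Every point in the convex hull of the $d+1$ vectors $y\nabla\Phi(w_0,x)$ therefore has norm at least $\gamma$. Normalizing the point of minimum norm gives the vector $w^\star$ of Assumption 2. For large $K$ we have $M_-\le M_+$, which proves part 1.

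**A permanent margin.** For large $K$, (8) lets us apply Lemma A.2(iii), with $\gamma D/8=b\rho s\sqrt m/96$. By (4), all but $e^{O(\sqrt m)}/\eta$ iterates satisfy

$$\min_iu_i(w_t)\ge\frac{b\rho s}{192}\sqrt m.\tag{9}$$

**Both alternatives fail.** For unseen $x^{(k)}$, we have $|\xi_{jk}|=1$ at all times. Hence

$$|\Phi(w_t,x^{(k)})-\Phi(w_t,e_0)|\le\sqrt m\,\min\Big\{\ell s,\ s\max_j|\sigma'(\theta_j)|+\frac{Ls^2}2\Big\}.$$

Apply Lemma 1 to $e_0$ with $H=\ell s\sqrt m$. Under escape, the first bound gives $\Phi(w_t,x^{(k)})>0$. Under saturation, the difference is at most $b\rho s\sqrt m/200$, so (9) again gives $\Phi(w_t,x^{(k)})>0$. In both cases $x^{(k)}$ is misclassified.

Since $n,m\le e^{\sqrt m}$, the number of exceptional iterates is $e^{O(\sqrt m)}/\eta$. Enlarging $K$ completes the proof. ∎

### B.3 Proof of Theorem 4

Constants in this proof depend only on the activation, and $g\sim N(0,1)$.

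**Choice of $s$.** Let $Z\subset[-\infty,\infty]$ be the zero set of $\sigma'$. By Assumption 3, $\sigma(z)$ is finite for every $z\in Z$. For infinite $z$, interpret $\sigma(rz+s\xi)$ as $\sigma(z)$. Put $\bar\sigma(z)=\mathbb E\,\sigma(rz+sg)$.

If $Z=\{z_1,z_2\}$, then $\sigma$ is strictly monotone between these points, so $\sigma(z_1)\ne\sigma(z_2)$. As $s\to0$, we have $\bar\sigma\to\sigma$ on $Z$. Fix $s\le1/2$ such that

$$\lambda:=\frac{\bar\sigma(z_1)-\bar\sigma(z_2)}{\sigma(z_1)-\sigma(z_2)}\ge\frac12.$$

If $|Z|\le1$, take $s=1/2$ and $\lambda=1$. In every case $\bar\sigma-\lambda\sigma$ is constant on $Z$. Since $\sum_ja_j=0$,

$$\sum_ja_j\bar\sigma(\zeta_j)=\lambda\sum_ja_j\sigma(\zeta_j)\qquad\text{for all }\zeta\in Z^m.\tag{10}$$

**NTK margin.** Let $\phi_0=\sigma'$ and $\phi_1(z)=r\,\mathbb E\,\sigma'(rz+sg)$. Suppose these functions were linearly dependent.

- If $r<1$, then $\sigma'$ is an eigenfunction of the Ornstein–Uhlenbeck noise operator, and so a multiple of a Hermite polynomial. Being bounded, it is constant.
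- If $r=1$, the distributional Fourier transform of $\sigma'$ is supported on a level set of $e^{-s^2\omega^2/2}$. Being bounded, $\sigma'$ is a sinusoid or a constant. It has limits at infinity, so it is constant.

Both cases contradict Assumption 3. Hence some linear combination $h$ of $\phi_0$ and $\phi_1$ satisfies $\mathbb E[h(g)\phi_0(g)]=1$ and $\mathbb E[h(g)\phi_1(g)]=-1$. This $h$ is bounded.

At initialization, consider the vector with blocks $a_jh(\theta_j)e_0/(\|h\|_\infty\sqrt m)$. Its norm is at most one. Its margin on each support point is an average of $m$ independent bounded variables with mean $1/\|h\|_\infty$. By Hoeffding's inequality, all margins are at least $\gamma:=1/(2\|h\|_\infty)$, except with probability $(d+1)e^{-cm}$.

Moreover, $\Phi(w_0,x)$ is centered and $\ell R$-Lipschitz in $w_0$. Gaussian concentration gives the stated $C$, except with probability $\delta/2$. Part 1 follows for large $K$.

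Set $\beta=\gamma^2/(2048LR^2)$. By Lemma A.2(ii) and (4), all but $e^{O(\sqrt m)}/\eta$ iterates have $M_t>M_+$, and hence

$$\min_iu_i(w_t)\ge\beta\sqrt m.\tag{11}$$

**The untrained weights.** Except with probability $de^{-cm}$, the initial weights satisfy $\frac1m\sum_j\xi_{jk}^2\le2$ for all $k$. For $\zeta\in Z^m$, call $k$ *exceptional for $\zeta$* if, at initialization,

$$\frac1m\sum_ja_j\big[\sigma(r\zeta_j+s\xi_{jk})-\bar\sigma(\zeta_j)\big]\le-\beta/8.$$

By Gaussian concentration, this has probability at most $e^{-c_1m}$ with $c_1=\beta^2/(128\ell^2)$, independently over $k$. Let $J=\lceil4/c_1\rceil$. For large $K$ we have $d\le e^{c_1m/2}$. The probability that some $\zeta$ has at least $J$ exceptional indices is then at most $2^m(de^{-c_1m})^J\le e^{-m}$. All failure probabilities together are at most $\delta$ for large $K$.

**Escape.** By Assumption 3, $\sigma$ is within bounded distance of a positively homogeneous function. So $|\sigma(ru)-r\sigma(u)|\le c_2$ for all $u$, and every unseen input satisfies

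$$\Phi(w_t,x^{(k)})\ge r\Phi(w_t,e_0)-(c_2+\ell)\sqrt m.\tag{12}$$

If $\Phi(w_t,e_0)>H:=(c_2+\ell)\sqrt m/r$, all unseen inputs are misclassified.

**Saturation.** Let $\epsilon=\beta/10$. We claim there is $\tau>0$ such that, whenever $|\sigma'(\theta)|<\tau$, some $z\in Z$ satisfies

$$|\sigma(\theta)-\sigma(z)|\le\epsilon,\qquad|\sigma(r\theta+s\xi)-\sigma(rz+s\xi)|\le\epsilon(1+\xi^2)\quad\text{for all }\xi.$$

By compactness of $[-\infty,\infty]$, a small $\tau$ places $\theta$ in any prescribed neighborhood of $Z$. If $Z$ is empty, no such $\theta$ exists. For finite $z$, Lipschitz continuity gives the claim. For infinite $z$, convergence of $\sigma$ bounds the second difference by $\epsilon$ when $|\xi|\le\ell/\epsilon$. For larger $|\xi|$, it is at most $\epsilon+\ell|\xi|\le\epsilon(1+\xi^2)$.

Now take an iterate that satisfies (11) and $\max_j|\sigma'(\theta_j)|<\tau$. Let $\zeta_j\in Z$ be the point associated with $\theta_j$. Then $\frac1m\sum_ja_j\sigma(\zeta_j)\ge\beta-\epsilon$. By (10), every unseen $x^{(k)}$ that is not exceptional for $\zeta$ satisfies

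$$\frac{\Phi(w_t,x^{(k)})}{\sqrt m}\ge\frac{\beta-\epsilon}2-\frac\beta8-3\epsilon>0.$$

Thus under either alternative, at most $J$ unseen inputs are classified correctly. Lemma 1, applied to $e_0$, bounds the number of remaining iterates by $e^{O(\sqrt m)}/\eta$. ∎

### B.4 Proof of Corollary 4.1

By (7), a normalized step raises $M_t$ by at least $\frac\eta2\|\nabla\widehat F\|^2/\widehat F^2$. By Lipschitz continuity of $\log\widehat F$, it raises $M_t$ by at most one. The proof of Lemma A.2(i) used only monotonicity of the loss and $\eta_t\ell^2R^2\widehat F'\le1$. It therefore remains valid, as does the error bound of Theorem 2.

While $M_t\le M_+$, Lemma A.2(i) and (3) give $\|\nabla\widehat F\|/\widehat F\ge\gamma/(4n(C+1))$. Afterwards (11) holds. At each training input some neuron then has $\sigma\ge\beta$, and so $\sigma'=1-e^{-\sigma}\ge1-e^{-\beta}$. By (3), some training input has $|f'|\ge\widehat F/2$, and we apply (2) to it.

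In both phases, $M_t$ grows by at least $c\eta/(n^3m)$ per step. It thus passes through $[M_-,M_+]$, and exceeds $H+\log(2n)$ after $O(n^3m^{3/2}/\eta)$ steps. Now apply (4) and (12). ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 5

The inputs are almost surely linearly independent, so some $v$ has $y_i\langle v,x_i\rangle=1$ for all $i$. Define

$$G_{j,t}:=a_j\langle w^j_{t+1}-w^j_t,v\rangle=\frac\eta{n\sqrt m}\sum_i|f'(u_i(w_t))|\,\sigma'(\langle w_t^j,x_i\rangle)>0.$$

Note that $\|w^j_{t+1}-w^j_t\|\le RG_{j,t}$.

Suppose $\sum_tG_{j,t}<\infty$ for some $j$. Then $w_t^j$ is bounded, so its values of $\sigma'$ are bounded below, and $\sum_t\widehat F'(w_t)<\infty$. Since $\|\nabla\widehat F\|\le\ell R\widehat F'$, the whole sequence $w_t$ converges. But then $\widehat F'(w_t)$ has a positive limit, a contradiction. Hence $\|w_t^j\|\to\infty$ for every $j$.

Because $X$ is bounded and has a density, thin slabs have uniformly small probability. Therefore $\min_j|\langle w_t^j,X\rangle|\to\infty$ in probability. Let $\lambda=1$ for tanh and $\lambda=1/2$ for softplus. Then $\sigma(u/2)-\lambda\sigma(u)\to0$ as $|u|\to\infty$, so

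$$\Phi(w_t,X/2)-\lambda\Phi(w_t,X)\to0\quad\text{in probability}.$$

The probability that both $\Phi(w_t,X)>\epsilon$ and $\Phi(w_t,X/2)<-\epsilon$ thus tends to zero, which proves the claim. ∎

**Margin of the two balls.** The functions $\sigma'(z)$ and $\sigma'(z/2)$ are linearly independent. Indeed, a constant of proportionality must equal one at $z=0$, and iterating would make $\sigma'$ constant. Choose $h$ as in Appendix B.3, with $\phi_1(z)=\sigma'(z/2)/2$. For $g\sim N(0,I)$, the function

$$x\mapsto\langle x,e_0\rangle\,\mathbb E\big[h(\langle g,e_0\rangle)\sigma'(\langle g,x\rangle)\big]$$

equals $1$ at $e_0$ and $-1$ at $e_0/2$. It is $\|h\|_\infty(\ell+2L)$-Lipschitz on $\|x\|\le2$, so it has margin $1/2$ on balls of small constant radius. Hoeffding's inequality transfers this to a constant NTK margin on the sample once $m\gtrsim\log(n/\delta)$.

### C.2 Proof of Theorem 6

Put $C=\sqrt{2\log(2n/\delta)}$, $Q=\sqrt{2\log(2mn/\delta)}$ and $\Lambda=\log(mn/\delta)$. Call $x$ *typical* if

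$$|\Phi(w_0,x)|\le C,\qquad\max_j|\langle w_0^j,x\rangle|\le Q,\qquad\frac1m\sum_j\langle w_0^j,x\rangle^2\le2.$$

A fixed $x$ is atypical with probability at most $3\delta/n$. By a union bound and Markov's inequality, with probability at least $1-6\delta$ all training inputs are typical and atypical inputs have $\mathcal D$-probability at most $1/n$.

**Early phase.** Let $w^\star$ have blocks $a_jv^\star/\sqrt m$. If $\|w-w_0\|\le\sqrt m$, then $\frac1m\sum_j\langle w^j,x_i\rangle^2\le6$, so at least half of the preactivations are at least $-4$. Hence $\langle\nabla u_i(w),w^\star\rangle\ge c_0\gamma$, where $c_0=\sigma'(-4)/2$.

Theorem 2, with margin $c_0\gamma$, covers all $t\ge T_-$ with $M_t\le M_+$. Here $M_+$ is of order $\gamma^2\sqrt m$. For later iterates, apply Lemma A.2(iii) with $D=\sqrt m$. Let $t_1$ be the last time with $M_t\le c_0\gamma\sqrt m/8$. Then $\|\Delta_t\|\le\sqrt m$ for $t\le t_1$, and (5) gives $M_{t_1}-B\gtrsim\gamma\sqrt m$.

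**A shifted Euler inequality.** Define

$$\bar w=w_0-\gamma^{-1}(Q+\log m)\sqrt m\,w^\star.$$

For softplus, $\sigma(z)-z\sigma'(z)=\mathrm{ent}(\sigma'(z))$, where $\mathrm{ent}$ is the binary entropy. Also $\mathrm{ent}(p)-p\log m\le\log(1+1/m)\le1/m$ for all $p\in[0,1]$. For every $w$, writing $z_j=\langle w^j,x_i\rangle$, we obtain

$$\langle\nabla u_i(w),w-\bar w\rangle\ge\frac1{\sqrt m}\sum_j\sigma'(z_j)\big(y_ia_jz_j+\log m\big)\ge u_i(w)-1.$$

Let $N_t=\|w_t-\bar w\|$ and $t\ge t_1$. Together with (4), the last display gives $\|\nabla\widehat F(w_t)\|N_t\ge\widehat F'(w_t)(M_t-B)$. From (7) and the bound $\widehat F'\ge\widehat F(1-n\widehat F/2)$ implied by (3),

$$\frac{\eta\|\nabla\widehat F(w_t)\|^2}{\widehat F'(w_t)}\le(1+2ne^{-M_t})(M_{t+1}-M_t).$$

Since $M_t-B\ge1$, it follows that

$$\frac{N_{t+1}}{N_t}\le1+\frac{\eta\|\nabla\widehat F(w_t)\|^2}{\widehat F'(w_t)(M_t-B)}\le\frac{M_{t+1}-B}{M_t-B}\exp\big(2ne^{-M_t}(M_{t+1}-M_t)\big).$$

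The increments of $M_t$ are at most one, so the exponents sum to at most $2en\,e^{-M_{t_1}}\le1$. Therefore

$$N_t\le\frac{eN_{t_1}M_t}{M_{t_1}-B}\lesssim\Lambda\gamma^{-2}M_t.$$

Combining this with the early phase, every iterate with $M_t\ge M_+$ satisfies

$$\|\Delta_t\|+(Q+2)\sqrt m\le\Gamma M_t,\qquad\Gamma=O(\Lambda\gamma^{-2}).\tag{13}$$

**Uniform convergence.** We have $\sigma(z)=\mathbb E(z-\omega)_+$ for a standard logistic variable $\omega$, and $\mathbb E|\omega|\le2$. Let $\psi_j(x)$ be $\langle w_0^j,x\rangle/Q$ clipped to $[-1,1]$. On typical inputs,

$$\sigma(\langle w_t^j,x\rangle)=\mathbb E\big(\langle\Delta_t^j,x\rangle+Q\psi_j(x)-\omega\big)_+.$$

By (13), $\Phi(w_t,\cdot)/M_t$ thus agrees on typical inputs with a function in $\Gamma$ times the closed absolutely convex hull of

$$\mathcal G=\big\{x\mapsto(\langle v,x\rangle+c\psi_j(x)+c')_+\ :\ \|v\|,|c|,|c'|\le1,\ j\in[m]\big\}.$$

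This class depends on neither $t$ nor the sample. Contraction and the finite-class bound give $\mathcal R_n(\mathcal G)\lesssim\sqrt{\log(2m)/n}$. By (4), the training margins of $\Phi(w_t,\cdot)/M_t$ are at least $3/4$.

Lemma A.1 now gives $\mathrm{err}(w_t)\lesssim\Lambda^6/(\gamma^4n)$, simultaneously for all $t$ with $M_t\ge M_+$. Its two applications contribute the remaining failure probability $2\delta$. ∎
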